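# Sharing Displacement without Money: Equity and Efficiency Guarantees for Airport Schedule Lotteries without Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

When requests exceed an airport's capacity, flights are moved earlier or later, and this displacement must be divided among the airlines without monetary transfers. We determine, up to a constant factor, which divisions are possible. We consider lotteries over schedules, with per-period capacities and a metric displacement cost such as the number of periods moved. Flights are equally valued, have no connections, and face no cap on their displacement.

First, any shares that charge each coalition of airlines at least what it would incur alone can be met in expectation within a factor $\gamma=3.591\ldots$, where $\gamma\ln\gamma=1+\gamma$. Second, a single lottery is within a factor $\gamma$ of optimal for every monotone symmetric norm of the airlines' average displacements, each counted once per flight. In both results, $\gamma$ is the best constant over all metrics; on the time line, the best constant lies between 2 and $\gamma$. Third, min-max equity and total displacement can be jointly guaranteed within factors $\alpha,\beta>1$ of their optima if and only if $1/\alpha+1/\beta\le 1$. This frontier is exact on the time line as well.

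*Keywords:* airport demand management, inter-airline equity, price of fairness, metric assignment, cost sharing, achievable region

## 1. Introduction

Busy airports control congestion by limiting the number of flights in each period of the day. Enforcing these limits takes some flights away from their requested times. If side payments were available, a decision-maker could minimize total displacement and then distribute its cost by any rule deemed fair. In a non-monetary process, the only way to relieve one airline is to change the schedule, which may impose a much larger burden on the others. This paper asks how much is lost as a result. We review equity in airport scheduling (Section 1.1) and in related allocation problems (Section 1.2), and then state our contributions (Section 1.3).

### 1.1. Equity in Airport Scheduling

Jacquillat and Vaze (2015, 2018) introduced inter-airline equity into the optimization of scheduling interventions. They measure an airline's disutility by its average displacement per flight. In the 2015 paper, they prove that efficiency and lexicographic equity are compatible in two cases: when the requests of any three consecutive periods fit within the capacity of those periods, and when the airlines' schedules are proportional. Both results assume equally valued flights, no connections, and moves of at most one period. They also exhibit small instances in which the two objectives conflict, although they find little conflict in data from JFK Airport. Zografos and Jiang (2019) and Fairbrother et al. (2020) develop other equity measures and compute the resulting trade-offs.

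This work raises three questions. Which distributions of displacement can be achieved for arbitrary requests? Since no standard of equity is agreed upon, must the decision-maker choose one? And how much is lost by fixing the number of flights per period at its efficient value before equity is considered, as Jacquillat and Vaze do for tractability?

### 1.2. Achievable Regions and Equity in Resource Allocation

For general allocation problems, bounds on the price of fairness deteriorate with the number of agents (Bertsimas et al., 2011, 2012). Simultaneous approximation of all symmetric objectives has been studied by Kumar and Kleinberg (2006) and by Goel and Meyerson (2006), who obtain logarithmic factors for concave utilities over convex sets. For costs, convexity alone does not give even a logarithmic factor (see Section 5.2).

Much more is known when the achievable region is a polymatroid. This is the case for queues that obey conservation laws (Coffman and Mitrani, 1980; Federgruen and Groenevelt, 1988), and for the numbers of matched members of several groups (Castera et al., 2024). The Shapley value is then achievable, and so is a single most equitable outcome (Fujishige, 1980; Dutta and Ray, 1989).

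This structure disappears when flights can move in both directions. Letting $n$ agents choose slots in priority order may cost $2^n-1$ times the optimum, even on a line (Kalyanasundaram and Pruhs, 1993). In general metrics, a random order may cost $\Omega(n/\sqrt{\log n})$ times the optimum (Charikar et al., 2026), and the approximation ratios of a matching for total and maximum cost may differ by a factor of order $n$ (Hastings and Ramakrishnan, 2025). These papers study rules with limited information. We consider a fully informed decision-maker, and show that the polymatroid description remains valid up to a universal constant. To our knowledge, no such result was available for metric assignment.

### 1.3. Contributions

We consider lotteries over schedules with per-period capacities, a metric displacement cost, no connections and no displacement cap. Flights are equally valued unless stated otherwise. Requests, capacities, and the number and sizes of the airlines are arbitrary. In this setting, we make four contributions.

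- **Characterizing the achievable distributions.** Every coalition of airlines must bear at least the displacement that it would incur alone. This condition is sufficient up to the factor $\gamma=3.591\ldots$ (Theorem 1). For instance, each airline can be held to $\gamma$ times its Shapley share, or to $\gamma$ times its marginal cost under any priority order.

- **Satisfying all symmetric criteria at once.** One lottery is within a factor $\gamma$ of optimal for every monotone symmetric norm of the airlines' disutilities, each counted once per flight (Theorem 2). The constant in both theorems is optimal over all metrics (Proposition 1).

- **Finding the exact worst-case trade space.** Any target lottery can be modified so that each flight's expected displacement grows by a factor of at most $\alpha>1$, while total displacement is within a factor $\alpha/(\alpha-1)$ of optimal. For $\alpha\ge2$, the efficient number of flights can be kept in every period (Theorem 3). Both statements are tight for min-max equity on the time line, with unit capacities and airlines of equal size (Proposition 2).

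- **Identifying the role of the assumptions.** On the time line, a lottery can be replaced by a single schedule, with an additive loss per airline below the length of the horizon (Proposition 3). No constant is possible in Theorem 1 with superlinear costs, displacement caps or connections (Section 5.2).

### 1.4. Outline

Section 2 presents the model. Section 3 characterizes the achievable distributions of displacement. Section 4 determines the trade space between efficiency and equity. Section 5 examines the assumptions, and Section 6 concludes. Three standard lemmas are proved in the Appendix.

## 2. Base Model of Scheduling Interventions

### 2.1. Formulation

**Inputs.**

- $\mathcal T$ is a finite set of periods, with a metric $d$.
- $c_t\in\mathbb Z_{\ge0}$ is the capacity of period $t$.
- $\mathcal F$ is the set of flights, with $|\mathcal F|\le\sum_t c_t$. Flight $i$ requests period $r_i$.
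- $\mathcal A$ is the set of airlines. Their nonempty sets of flights $\mathcal F_a$ partition $\mathcal F$. We write $n_a=|\mathcal F_a|$, and $\mathcal F_B=\bigcup_{a\in B}\mathcal F_a$ for $B\subseteq\mathcal A$.

The main example is the *time line*, where $\mathcal T$ is an interval of integers and $d(s,t)=|s-t|$. Other metrics represent fixed rescheduling penalties, concave costs, or transfers between airports.

**Decisions.** A *schedule* assigns a period $t_i$ to each flight, with at most $c_t$ flights in period $t$. Its *aggregate schedule* is the number of flights in each period. A *lottery* is a probability distribution over schedules, so capacities hold in every realization.

**Performance attributes.** For a lottery, let
$$u_i=E\,[d(r_i,t_i)],\qquad U_a=\sum_{i\in\mathcal F_a}u_i,\qquad \sigma_a=U_a/n_a .$$
Efficiency is measured by $\Delta=\sum_aU_a$, and min-max equity by $\Phi=\max_a\sigma_a$. Their minima over lotteries are $\Delta^*$ and $\Phi^*$. A schedule is *efficient* if $\Delta=\Delta^*$.

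**Stand-alone costs.** For $S\subseteq\mathcal F$, let $f(S)$ be the minimum total displacement when only the flights of $S$ are scheduled. For a vector $x$, we write $x(B)=\sum_{a\in B}x_a$. Shares $x\in\mathbb R^{\mathcal A}$ *pass the stand-alone test* if
$$x(B)\ge f(\mathcal F_B)\qquad\forall B\subseteq\mathcal A .$$
The vector $U$ of any lottery passes this test, because every schedule restricts to a schedule of $\mathcal F_B$.

Finally, for valuations $v\in\mathbb R^{\mathcal F}_{\ge0}$, let $W(v)$ be the minimum of $\sum_iv_i\,d(r_i,t_i)$ over schedules.

### 2.2. Limitations

Like the theoretical section of Jacquillat and Vaze (2015), we use per-period limits in place of a queuing model, and we take requests as truthful. Unlike it, we allow lotteries and moves of any length. Our results therefore do not contain their two propositions. Section 5 shows why both changes are needed.

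## 3. Achievable Distributions of Displacement

### 3.1. Sufficiency of the Stand-alone Test

The stand-alone test is not exact. Suppose that the only slots are at times $-2$ and $3$, and that two single-flight airlines request times $0$ and $-2$. The shares $(2,1)$ pass the test. The two schedules yield $(3,0)$ and $(2,5)$, so no lottery meets these shares. Theorem 1 shows that such gaps do not compound as the instance grows.

**Theorem 1.** *Let $\gamma=3.591\ldots$ solve $\gamma\ln\gamma=1+\gamma$. In the model of Section 2, if $x$ passes the stand-alone test, then some lottery satisfies $U_a\le\gamma x_a$ for every airline $a$.*

The proof splits the slot prices of a weighted problem into prices for the stand-alone problems. The averaging step is a continuous form of the random geometric scaling of Goemans and Kleinberg (1998), who obtain the same constant for the minimum latency problem.

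**Proof.** For $v\ge0$ and $s>0$, let $S_s=\{i:v_i>s\}$. We first show that
$$\int_0^\infty f(S_s)\,ds\;\le\;W(v)\;\le\;\gamma\int_0^\infty f(S_s)\,ds. \tag{1}$$
The left inequality holds because every schedule satisfies $\sum_iv_iu_i=\int_0^\infty u(S_s)\,ds$ and $u(S_s)\ge f(S_s)$.

For the right inequality, Lemma 1(i) provides prices $p_t\ge0$, with $\min_tp_t=0$, such that
$$W(v)=\sum_ih(v_i,r_i)-\sum_tc_tp_t,\qquad\text{where }h(s,z)=\min_{t\in\mathcal T}\{s\,d(z,t)+p_t\}. \tag{2}$$
The function $h$ is nondecreasing in $s$ and $s$-Lipschitz in $z$. It also satisfies $0\le h(s,z)\le p_z$ and $h(s,z)\le s\cdot\operatorname{diam}(\mathcal T)$. For $s>0$, define
$$\varphi_s(z)=\frac{h(\gamma s,z)-h(s,z)}{(1+\gamma)\,s}.$$
This function is nonnegative and 1-Lipschitz in $z$. By Lemma 1(ii),
$$f(S_s)\ge\sum_{i\in S_s}\varphi_s(r_i)-\sum_tc_t\varphi_s(t). \tag{3}$$

Since $h(s,z)/s$ is bounded, a change of variables gives, for every $b>0$,
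$$\int_0^b\varphi_s(z)\,ds=\frac1{1+\gamma}\int_b^{\gamma b}h(s,z)\,\frac{ds}s .$$
On $[b,\gamma b]$ we have $h(b,z)\le h(s,z)\le p_z$. As $\ln\gamma/(1+\gamma)=1/\gamma$, it follows that
$$\frac{h(b,z)}\gamma\le\int_0^b\varphi_s(z)\,ds\le\frac{p_z}\gamma. \tag{4}$$
This also holds for $b=0$, since $h(0,z)=0$.

We integrate (3) from $0$ to $\max_iv_i$. Flight $i$ contributes exactly when $s<v_i$. Using the lower bound of (4) for flights and the upper bound for periods, we obtain
$$\int_0^\infty f(S_s)\,ds\ge\frac1\gamma\Big(\sum_ih(v_i,r_i)-\sum_tc_tp_t\Big)=\frac{W(v)}\gamma .$$
This proves (1).

Now let $P$ be the set of vectors in $\mathbb R^{\mathcal A}$ that are componentwise at least the vector $U$ of some lottery. It is closed, convex and upward closed. If $\gamma x\notin P$, there is a vector $\mu\ge0$ with $\gamma\,\mu\cdot x<\min_{U\in P}\mu\cdot U$. Set $v_i=\mu_a$ for $i\in\mathcal F_a$, so that this minimum equals $W(v)$. Each $S_s$ is then the set of flights of a coalition. By (1) and the stand-alone test,
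$$W(v)\le\gamma\int_0^\infty x(\{a:\mu_a>s\})\,ds=\gamma\,\mu\cdot x,$$
which is a contradiction. $\square$

Given $x$, the lottery can be found in polynomial time. It suffices to add the constraints $U_a\le\gamma x_a$ to the transportation problem, and to decompose a fractional solution into schedules.

The partition into airlines is arbitrary, so Theorem 1 also applies flight by flight. It covers, in particular, the usual rules for dividing $\Delta^*$ by side payments.

**Corollary 1.** *In the model of Section 2:*

*(i) For any ordering $1,\dots,A$ of the airlines, some lottery satisfies $U_a\le\gamma\,[f(\mathcal F_{\{1,\dots,a\}})-f(\mathcal F_{\{1,\dots,a-1\}})]$ for all $a$.*

*(ii) Some lottery gives each airline at most $\gamma$ times its Shapley value in the game $B\mapsto f(\mathcal F_B)$.*

*(iii) For any ranking of the flights, one lottery satisfies $\sum_iv_iu_i\le\gamma W(v)$ for all valuations $v\ge0$ that are nonincreasing along the ranking.*

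**Proof.** Let $x_a$ be the bracketed term in (i). By supermodularity (Lemma 1(iii)), for $a\in B$,
$$x_a\ge f(\mathcal F_{B\cap\{1,\dots,a\}})-f(\mathcal F_{B\cap\{1,\dots,a-1\}}).$$
Summing over $a\in B$ shows that $x$ passes the stand-alone test. So does the average of these vectors over all orderings, which is the Shapley value.

For (iii), apply (i) to individual flights. Each $S_s$ is an initial segment of the ranking, so $x(S_s)=f(S_s)$. Thus $\sum_iv_ix_i=\int_0^\infty f(S_s)\,ds\le W(v)$ by (1). $\square$

### 3.2. One Lottery for All Symmetric Criteria

The *profile* of $U\in\mathbb R^{\mathcal A}_{\ge0}$ is the vector $z(U)\in\mathbb R^{\mathcal F}$ with $z_i=U_a/n_a$ for $i\in\mathcal F_a$. A *criterion* is a norm $G$ on $\mathbb R^{\mathcal F}$ that is invariant under permutations and nondecreasing on nonnegative vectors. Applied to the profile, criteria include $\Delta$, $\Phi$, all the intermediate objectives $(\sum_an_a\sigma_a^q)^{1/q}$ with $q\ge1$, and their positive combinations. Theorem 2 shows that all of them can be approximated together.

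**Theorem 2.** *In the model of Section 2, there is a lottery whose vector $U$ satisfies*
$$G(z(U))\le\gamma\,G(z(U'))$$
*for every criterion $G$ and for the vector $U'$ of every lottery.*

**Proof.** Lemma 2 provides shares $x^*$ that pass the stand-alone test, and that minimize every criterion among all shares that pass it. Theorem 1 gives a lottery with $U\le\gamma x^*$. Since $U'$ passes the test,
$$G(z(U))\le\gamma\,G(z(x^*))\le\gamma\,G(z(U')).\qquad\square$$

### 3.3. Optimality of the Constant

Proposition 1 shows that the factor $\gamma$ is already needed on a star.

**Proposition 1.** *Over all metrics, neither Theorem 1 nor Theorem 2 holds with a constant smaller than $\gamma$.*

**Proof.** Theorem 2 follows from Theorem 1 on the same instance and with the same constant, so it suffices to treat Theorem 2.

Let $N\ge2$, $\mathcal T=\{0,\dots,N\}$, and $d(s,t)=s+t$ for $s\ne t$. Airline $j\in\{0,\dots,N-1\}$ has $n_j=N^{2j}$ flights. One of them requests period $j$, and the others request period $N$. Let $c_0=0$ and $c_1=\dots=c_{N-1}=1$, and let $c_N$ exceed the number of requests for $N$ by one.

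Set $\mu_0=2$ and $\mu_j=1/j$ for $j\ge1$. By Lemma 3, every schedule contains a chain of moves through distinct periods $0=t_0,t_1,\dots,t_k=N$. The function $1+\rho-\gamma\ln\rho$ on $\rho>0$ has its minimum at $\rho=\gamma$, where it vanishes. Since $2t_1\ge1+t_1$, every schedule, and hence every lottery, satisfies
$$\sum_j\mu_jU_j\ge2t_1+\sum_{l=1}^{k-1}\Big(1+\frac{t_{l+1}}{t_l}\Big)\ge\gamma\ln t_1+\gamma\sum_{l=1}^{k-1}\ln\frac{t_{l+1}}{t_l}=\gamma\ln N. \tag{5}$$

Let $G_j$ be the sum of the $n_0+\dots+n_j\le2N^{2j}$ largest absolute entries. Then $G_j(z(U))\ge U_0+\dots+U_j$. Consider the schedule that moves the flight at $0$ to $j+1$ and, if $j+1<N$, the flight at $j+1$ to $N$. Its value under $G_j$ is at most
$$j+1+2N^{2j}\cdot\frac{2N}{N^{2j+2}}=j+1+\frac4N .$$
A lottery within a factor $C$ of optimal for every $G_j$ therefore satisfies
$$U_0+\dots+U_j\le C(1+4/N)(j+1)\qquad\forall j.$$
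As $\mu$ is nonincreasing, summation by parts gives
$$\sum_j\mu_jU_j\le C(1+4/N)\sum_j\mu_j\le C(1+4/N)(3+\ln N).$$
Comparing with (5) and letting $N\to\infty$ yields $C\ge\gamma$. $\square$

## 4. The Trade Space between Efficiency and Equity

### 4.1. Joint Guarantees

A decision-maker may want to stay close to one particular equitable solution, or close to full efficiency. Theorem 3 allows either. Its target can be the optimum of any equity measure. Moreover, since the first bound holds flight by flight, it holds for each airline's weighted displacement under any valuations.

**Theorem 3.** *In the model of Section 2, let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta=1$. Fix an efficient schedule $O$ and a target lottery with expected displacements $m_i$. There is a lottery with*
$$u_i\le\alpha\,m_i\quad\forall i\in\mathcal F,\qquad\Delta\le\beta\,\Delta^* .$$
*If $\alpha\ge2$, all of its schedules have the same aggregate schedule as $O$.*

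The proof follows the target along chains of moves, and cuts a chain when it becomes long relative to $O$. Khuller et al. (1995) use a similar rule to balance spanning trees against shortest-path trees. We draw the cutting threshold at random, in the spirit of Aslam et al. (1999).

**Proof.** We may treat each realization of the target separately, so we assume that it is a schedule $M$. Split each period $t$ into $c_t$ unit slots, and view $O$ and $M$ as injective assignments of flights to slots. Let $o_i$ be the displacement of flight $i$ in $O$.

Flight $i$ is the *predecessor* of $j$, written $i=j^-$, if $M(i)=O(j)$. This relation partitions the flights into directed paths and cycles, including loops. A *string* is a nonempty finite sequence of flights, each the predecessor of the next. It may go around a cycle several times, and the sums $o(I)$ and $m(I)$ over a string $I$ count repetitions. For $\theta\ge0$, let
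$$w_j(\theta)=\sup\{\theta\,o(I)-m(I)+m_j:\ I\text{ is a string ending at }j\}\in[0,\infty].$$
Separating the string $(j)$ from the longer ones gives
$$w_j(\theta)=\theta o_j+\big(w_{j^-}(\theta)-m_{j^-}\big)^+, \tag{6}$$
where the last term is zero if $j$ has no predecessor.

The value $w_j(\theta)$ is infinite exactly when $j$ lies on a cycle $C$ with $\theta\,o(C)>m(C)$. Otherwise, the supremum is attained by a string without repetitions. Where it is finite, $w_j$ is thus continuous, nondecreasing and piecewise linear, and $w_j(0)=0$.

*Construction.* Let $\tau=\beta-1$, so that $\alpha=1+1/\tau$. Draw $\theta$ uniformly from $[0,\tau]$. Call $j$ *closing* if $w_j(\theta)\le m_j$, and cut the paths and cycles after each closing flight. This leaves three kinds of pieces:

- *closed blocks*, which end with a closing flight;
- *open blocks*, which end a path and contain no closing flight;
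- uncut cycles.

A closing flight receives the $O$-slot of the first flight of its block. Every other flight receives its $M$-slot.

Closed blocks and uncut cycles permute their own $O$-slots. An open block uses its own $O$-slots except the first, together with the $M$-slot of its last flight. That slot is empty in $O$, and it differs from one open block to another. The result is therefore a schedule.

Consider a block $I$, closed or open, that ends at $j$. Its first flight has either no predecessor or a closing one. Applying (6) along the block gives
$$w_j(\theta)=\theta\,o(I)-m(I)+m_j\ge0. \tag{7}$$
If $j$ is closing, the triangle inequality along the block bounds its displacement by
$$o(I)+m(I)-m_j\le(1+\theta)\,o(I). \tag{8}$$

*Efficiency.* In a closed block, the flights other than $j$ incur $m(I)-m_j\le\theta\,o(I)$. With (8), the block incurs at most $(1+2\theta)\,o(I)$. In an open block, $w_j(\theta)>m_j$, so (7) gives $m(I)<\theta\,o(I)$. On an uncut cycle, either $m(C)<\theta\,o(C)$, or all the $w_j(\theta)$ are finite and summing (6) gives $m(C)=\theta\,o(C)$.

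Total displacement is thus at most $(1+2\theta)\Delta^*$. Its expectation is at most $(1+\tau)\Delta^*=\beta\Delta^*$.

*Individual flights.* Flight $j$ is closing exactly when $\theta\,o(I)\le m(I)$ for all strings $I$ ending at $j$. This holds on an interval $[0,\theta_j]\subseteq[0,\tau]$.

Let $\theta\in(0,\theta_j)$ be a point at which $w_j$ is differentiable, and let $I$ be the block of $j$. The affine function associated with $I$ lies below $w_j$, and touches it at $\theta$ by (7). Hence $w_j'(\theta)=o(I)$. By (8), the displacement of $j$ is at most $(1+\theta_j)\,w'_j(\theta)$. For $\theta>\theta_j$, it equals $m_j$. Since $\int_0^{\theta_j}w_j'(\theta)\,d\theta=w_j(\theta_j)\le m_j$, we obtain
$$u_j\le\frac{(1+\theta_j)\,m_j+(\tau-\theta_j)\,m_j}{\tau}=\alpha\,m_j .$$

*Aggregate schedule.* If $\alpha\ge2$, then $\theta\le1$. Let $j$ be the last flight of a path, and let $I$ be a string ending at $j$. Starting from $O$ and moving the flights of $I$ to their $M$-slots gives a schedule. Since $O$ is efficient, $o(I)\le m(I)$. Thus $j$ is closing. There are no open blocks, and exactly the slots of $O$ are used. $\square$

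### 4.2. Instances Attaining the Guarantees

Proposition 2 shows that Theorem 3 cannot be improved, even if equity is measured only by $\Phi$.

**Proposition 2.** *Let $\alpha>1$ and $\varepsilon>0$. Each of the following holds for some instance on the time line, with unit capacities and airlines of equal size.*

*(i) Every lottery with $\Phi\le\alpha\Phi^*$ has $\Delta\ge\big(\frac{\alpha}{\alpha-1}-\varepsilon\big)\Delta^*>0$.*

*(ii) All efficient schedules have the same aggregate schedule, and every lottery over schedules with this aggregate schedule has $\Phi\ge(2-\varepsilon)\Phi^*>0$.*

**Proof.** Take integers $L\ge D\ge2$, and let the horizon start at $-D$. Airline $0$ requests each of the periods $-D+1,\dots,-1$ once, and period $0$ twice. Airline $j\in\{1,\dots,L\}$ requests period $j$ and has $D$ further flights. All the further flights request distinct periods beyond $8L$. Every airline thus has $D+1$ flights.

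Delaying one flight from each of the periods $0,\dots,L$ by one period gives $U_a=1$ for all $a$. Hence $\Phi^*\le1/(D+1)$.

By Lemma 3, every schedule contains a chain of moves from $0$ that stays in $[-D+1,L]$ until it ends at $-D$ or beyond $L$. It follows that $\Delta^*=D$. An efficient schedule consists of a chain to $-D$ and no other move, so its aggregate schedule is unique.

Let $K>0$, and let $\mu_0\ge\dots\ge\mu_L$ satisfy $\mu_j\ge K/[(D+j-1)(D+j)]$. Suppose that the chain ends at $-D$, and let $t\ge0$ be its latest period. Before reaching $t$, it crosses each interval $[j,j+1]$ with $0\le j<t$ forward, using a flight of weight at least $\mu_j$. After $t$, it covers a distance of at least $D+t$, using flights of weight at least $\mu_t$. The resulting sum telescopes:
$$\sum_j\mu_jU_j\ge\sum_{j=0}^{t-1}\frac K{(D+j-1)(D+j)}+\frac K{D+t-1}=\frac K{D-1}. \tag{9}$$
If instead the chain ends at a period $t'>L$, then $\sum_j\mu_jU_j\ge\mu_Lt'$.

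(i) Let $\beta=\alpha/(\alpha-1)$, $H=\lceil\beta D\rceil$ and $L=K=H(H-1)$. Set
$$\mu_j=\max\Big\{1,\frac K{(D+j-1)(D+j)}\Big\}.$$
Then $\sum_j\mu_jU_j\ge K/(D-1)$ wherever the chain ends. Moreover, $\mu_j>1$ exactly when $j<H-D$, so
$$\sum_j(\mu_j-1)=\frac K{D-1}-2H+D .$$
A lottery with $\Phi\le\alpha\Phi^*$ has $U_j\le\alpha$ for all $j$. Therefore
$$\Delta=\sum_j\mu_jU_j-\sum_j(\mu_j-1)U_j\ge\frac K{D-1}-\alpha\Big(\frac K{D-1}-2H+D\Big).$$
Divided by $\Delta^*=D$, the right side tends to $\beta^2-\alpha(\beta-1)^2=\beta$ as $D\to\infty$.

(ii) Let $L=D$, $K=1$ and $\mu_j=1/[(D+j-1)(D+j)]$. Under the efficient aggregate schedule, the chain ends at $-D$ or beyond $8D$. As $8D\mu_D\ge1/(D-1)$, we have $\sum_j\mu_jU_j\ge1/(D-1)$ in both cases. Since $\sum_j\mu_j=\frac1{D-1}-\frac1{2D}$, some airline has $U_j\ge2D/(D+1)$. Thus $\Phi/\Phi^*\ge2D/(D+1)$, which tends to $2$. $\square$

In summary, for $\alpha,\beta>1$, the bounds $\Phi\le\alpha\Phi^*$ and $\Delta\le\beta\Delta^*$ can be guaranteed together if and only if
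$$\frac1\alpha+\frac1\beta\le1 .$$
This holds both over all metrics and on the time line. Fixing the efficient aggregate schedule in advance costs a factor of exactly 2 in min-max equity, in the worst case. Finally, $\Phi$ and $\Delta$ are both criteria, so the constants of Theorems 1 and 2 cannot be reduced below 2 on the time line.

## 5. A Discussion of the Assumptions

### 5.1. From Lotteries to Schedules

A single schedule cannot provide constant factors for both objectives. Take $L=D^2$ in the instance of Proposition 2. If the chain ends beyond $L$, then $\Delta>D\Delta^*$. Otherwise, its final part has length at least $D$, and consists of at most one move from a positive period followed by moves of airline $0$. Some airline then has $U_a\ge D/2$, so $\Phi\ge(D/2)\Phi^*$.

Proposition 3 shows that, on the time line, an additive term is enough. This term does not depend on the numbers of flights and airlines. The sorting argument is in the style of Shmoys and Tardos (1993). For general costs, Cembrano et al. (2025) give rounding results that allow small capacity violations.

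**Proposition 3.** *On a time line with $T$ periods, for every lottery with vector $U$ and total $\Delta$, there is a schedule with $U'_a\le U_a+T-1$ for all $a$ and $\Delta'\le\Delta$.*

**Proof.** Number the flights in nondecreasing order of $r_i$. Consider the fractional assignments $(y_{it})$ that respect capacities and give each airline $a$ a displacement of at most $U_a$. This set is compact and nonempty. Choose an element that maximizes $\sum_{i,t}i\,t\,y_{it}$.

Suppose that flights $i<j$ of one airline have $y_{it}>0$ and $y_{jt'}>0$, with $t'<t$. Exchanging a small amount of these assignments increases the objective and preserves the loads. It does not increase the airline's displacement, because
$$|r_i-t'|+|r_j-t|\le|r_i-t|+|r_j-t'| .$$
No such pair exists, therefore. If $\ell_i$ is the distance between the first and last periods used by flight $i$, it follows that $\sum_{i\in\mathcal F_a}\ell_i\le T-1$.

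By integrality of the transportation polytope, $y$ is a convex combination of schedules. In each of them, the displacement of flight $i$ exceeds its fractional value by at most $\ell_i$. We select one with the smallest total displacement. $\square$

### 5.2. Costs, Caps, Connections and Valuations

Suppose that moving a flight by $k$ periods costs $\psi(k)\in[0,\infty]$, where $\psi$ is nondecreasing and $0=\psi(0)<\psi(1)<\infty$. Let
$$\kappa=\sup\Big\{\frac{\psi(l)/l}{\psi(k)/k}:\ 1\le k\le l,\ \psi(k)<\infty\Big\}.$$
Proposition 4 shows that Theorem 1 holds with some finite constant exactly when $\kappa<\infty$. This excludes quadratic costs. It also excludes a cap $\delta$, which corresponds to $\psi(k)=\infty$ for $k>\delta$.

**Proposition 4.** *Over the instances with cost $\psi$ that admit a schedule of finite cost, the best constant in Theorem 1 lies between $\kappa/3$ and $\gamma\kappa$.*

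**Proof.** For the upper bound, let $\kappa<\infty$. Set $\tilde\psi(0)=0$ and $\tilde\psi(l)=l\min_{1\le k\le l}\psi(k)/k$. Then $\psi/\kappa\le\tilde\psi\le\psi$. The function $\tilde\psi$ is nondecreasing, and it is subadditive because $\tilde\psi(l)/l$ is nonincreasing. It therefore defines a metric. Shares that pass the test for $\psi$ also pass it for $\tilde\psi$, so Theorem 1 gives the constant $\gamma\kappa$.

For the lower bound, fix $k\le l$ with $\psi(k)<\infty$, and let $n=\lfloor l/k\rfloor$. Give capacity one to the periods $jk$ with $|j|\le2n+1$, which we call positions $j$. All other periods have capacity zero. Each position with $|j|\le2n$ has one request, and position $0$ has an extra one. Each flight is its own airline.

Assign the share $\psi(k)$ to the extra flight, to the flights at $1,\dots,n$, and to the flights at $-2n,\dots,-n-1$. All other shares are zero.

A coalition has zero stand-alone cost unless it contains both flights at $0$. If it does, let $j\ge1$ be the smallest index such that the coalition has no flight at $j$ or has none at $-j$. Shifting flights by one position toward this vacancy costs $j\psi(k)$. The coalition's shares total at least $j\psi(k)$, because it contains the extra flight and one flight with a positive share in each pair $\pm1,\dots,\pm(j-1)$. The shares thus pass the test.

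In a lottery that meets these shares within a finite factor $C$, flights with share zero never move. The chain of Lemma 3 must then leave the positions $0,\dots,n$ by a move of at least $(n+1)k\ge l$ periods. Hence
$$\psi(l)\le C(2n+1)\psi(k)\le3C\,(l/k)\,\psi(k).$$
Taking the supremum over $k$ and $l$ gives $C\ge\kappa/3$. $\square$

Connections can reproduce a cap. Take the instance above with $k=n=1$ and linear costs, and regard its flights as arrivals. Tie each arrival, by a fixed connection time, to a later departure of the same airline. Place these departures far apart, and give departure capacity only to their requested periods and the adjacent ones. Each aircraft can then move by at most one period, at cost 2. Theorem 1 therefore fails for every finite constant when connections are allowed.

Valuations leave the flight-by-flight bounds of Theorems 1 and 3 intact, but Theorem 2 does not extend to weighted displacement. Let $A$ single-flight airlines request a period of capacity $A-1$, next to a free period. Give one flight the valuation $1$ and the others the valuation $\sqrt A$. If the first flight moves with probability at least $1/2$, the largest weighted disutility is at least $1/2$, against an optimum of at most $\sqrt A/(A-1)$. Otherwise, total weighted displacement is at least $\sqrt A/2$, against an optimum of $1$.

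## 6. Conclusion

We have studied lotteries over schedules with per-period capacities, metric costs, no connections and no displacement cap. In this setting, displacement can be redistributed like money, up to a factor $\gamma$, subject only to the stand-alone test. For equally valued flights, one lottery approximates all symmetric criteria, and the worst-case trade space between min-max equity and efficiency is bounded by the curve $1/\alpha+1/\beta=1$.

Jacquillat and Vaze (2015) identify three sources of conflict between equity and efficiency: differences in schedules, connections and valuations. Our results separate the first from the other two. Differences in schedules force at most a factor 2 in both objectives together, however many airlines are involved. Connections rule out any constant in Theorem 1, and valuations rule out any constant in Theorem 2.

Two questions remain open. The first is the best constant in Theorems 1 and 2 on the time line, which we have only located between 2 and $\gamma$. The second is whether realistic restrictions on connections, or a margin of spare capacity, restore a constant guarantee.

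## Appendix

Lemma 1 collects consequences of linear programming duality. Part (iii) goes back to Shapley (1962).

**Lemma 1.** *(i) For every $v\ge0$, there are prices $p\ge0$ with $\min_tp_t=0$ that satisfy (2).*

*(ii) $f(S)$ is the maximum of $\sum_{i\in S}\varphi(r_i)-\sum_tc_t\varphi(t)$ over nonnegative 1-Lipschitz functions $\varphi$ on $\mathcal T$.*

*(iii) $f(S)+f(S')\le f(S\cup S')+f(S\cap S')$ for all $S,S'\subseteq\mathcal F$.*

**Proof.** (i) The transportation polytope is integral, so duality gives (2) for some maximizer $p\ge0$ of its right side. Subtracting $\min_tp_t$ from all prices changes that side by $(\sum_tc_t-|\mathcal F|)\min_tp_t\ge0$. The new prices are therefore also optimal.

(ii) For any such $\varphi$ and any schedule of $S$,
$$\sum_{i\in S}d(r_i,t_i)\ge\sum_{i\in S}\big(\varphi(r_i)-\varphi(t_i)\big)\ge\sum_{i\in S}\varphi(r_i)-\sum_tc_t\varphi(t).$$
Conversely, every schedule of $S$ extends to $\mathcal F$, so $f(S)=W(\mathbf 1_S)$. Apply (i) with $v=\mathbf 1_S$, and take $\varphi=h(1,\cdot)$. Since $h(0,\cdot)=0$ and $\varphi\le p$, this function attains at least $f(S)$.

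(iii) Let $\varphi$ and $\varphi'$ be optimal in (ii) for $S$ and $S'$. Use $\max(\varphi,\varphi')$ for $S\cup S'$ and $\min(\varphi,\varphi')$ for $S\cap S'$. The sum of the capacity terms is unchanged, and the sum of the flight terms does not decrease. $\square$

Lemma 2 is the classical egalitarian property of supermodular systems (Fujishige, 1980; Dutta and Ray, 1989).

**Lemma 2.** *Let $x^*$ minimize $\sum_ax_a^2/n_a$ among the shares that pass the stand-alone test. Then $G(z(x^*))\le G(z(x))$ for every criterion $G$ and every $x$ that passes the test.*

**Proof.** Call $B$ *tight* if $x^*(B)=f(\mathcal F_B)$. By Lemma 1(iii), unions and intersections of tight sets are tight. If $x^*_a>0$, then $a$ belongs to a tight set, since otherwise $x_a^*$ could be decreased. Let $B_a$ be the smallest tight set containing $a$. Every $b\in B_a$ satisfies $x_b^*/n_b\ge x_a^*/n_a$. Otherwise, a small transfer from $a$ to $b$ would remain feasible and would decrease the objective.

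For $s\ge0$, the set $B=\{a:x_a^*>sn_a\}$ is thus the union of the sets $B_a$ of its members, and is tight. Hence
$$\sum_a(x_a^*-sn_a)^+=f(\mathcal F_B)-s\,n(B)\le x(B)-s\,n(B)\le\sum_a(x_a-sn_a)^+ .$$

The sum of the $k$ largest entries of a vector $z\ge0$ equals $\min_{s\ge0}\{ks+\sum_i(z_i-s)^+\}$. For every $k$, this sum is therefore no larger for $z(x^*)$ than for $z(x)$. By the Ky Fan dominance theorem (see Marshall et al., 2011), these inequalities imply the same inequality for every monotone symmetric norm. $\square$

Lemma 3 shows that an excess request triggers a chain of moves.

**Lemma 3.** *Suppose that every period of $R\subseteq\mathcal T$ has at least as many requests as its capacity, and that $t_0\in R$ has strictly more. In every schedule, there are distinct periods $t_0,\dots,t_{k-1}\in R$ and a period $t_k\notin R$ such that, for each $l<k$, some flight that requests $t_l$ is assigned to $t_{l+1}$.*

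**Proof.** Draw an arc from the requested period of each flight to its assigned period. If all the periods reachable from $t_0$ were in $R$, they would hold all of their own requests, which exceed their total capacity. A shortest path from $t_0$ to the complement of $R$ gives the chain. $\square$
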